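# Nonlinear States Act as Actuators in Learning Randomly Perturbed Contractive Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear system driven by few noise channels can require exponentially many samples to identify. We determine how this changes when $k$ of its $n$ states pass through a known nonlinearity. We consider fully observed contractive systems driven by one scalar Gaussian noise, which enters every nonlinear state. The transition matrix is an arbitrary strict contraction plus a Gaussian perturbation of small, fixed size. The nonlinearity is any non-affine, piecewise continuously differentiable function with slopes between a positive constant and one.

We prove that the logarithm of the sample complexity is $n/(k+1)$ up to polylogarithmic factors. After rounding up, this is the controllability index of a generic linear system with $k+1$ inputs, so each nonlinear state acts as an additional actuator. The order is exact at both ends of the range. The sample complexity is $\exp(\Theta(n/(k+1)))$ for $k\le\sqrt n/\log^3n$, and it is polynomial when a fixed fraction of the states is nonlinear. The upper bounds are attained by least squares on one passively observed trajectory. The lower bounds hold for all algorithms, including those that apply adaptive inputs of bounded power through the noise channel.

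## 1 Introduction

We study the identification of the matrix $A$ from one trajectory of the system

$$
x_{t+1}=A\Phi(x_t)+b(u_t+w_t),\qquad \Phi(x)=\big(\phi(x_1),\dots,\phi(x_k),x_{k+1},\dots,x_n\big)^\top. \tag{1}
$$

Here $x_t\in\mathbb R^n$ is the state, $u_t$ is a scalar input, $w_t$ is a scalar noise, and $\phi$ is a known function. For $k=0$ the system is linear. For $k=n$ it is a recurrent neural network.

Non-explosive linear systems with isotropic noise can be learned from polynomially many samples [2]. Tsiamis and Pappas [1] showed that under-actuated systems can require exponentially many. For robustly controllable systems, they also bounded the sample complexity by an exponential function of the controllability index. Related obstructions are known for learning to control [3], pole estimation [4], control energy [5, 6], and the conditioning of linear recurrent networks [7].

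The paper [1] observes that its hardness result has consequences for nonlinear systems, and asks which system properties make nonlinear classes efficiently learnable. The available guarantees avoid under-actuation. Oymak [8] treats recurrent networks with slopes bounded away from zero, but his covariance bound needs at least $n$ inputs. The results of [9, 10] use full-rank noise. Musavi et al. [11] handle general analytic features, again with full-rank noise, and leave open how their excitation constants depend on the dimension.

A model class that contains the linear systems inherits their worst case, but this says little about its other members. Nonlinearity is known to spread degenerate noise, for instance in fluid models [12]. We quantify this effect for system (1). To exclude exceptional instances we follow smoothed analysis [13] and add a small Gaussian perturbation to an arbitrary nominal matrix. All results below assume that the system is contractive, that $\phi$ is non-affine and bi-Lipschitz, and that the noise enters each nonlinear state (Assumptions 1 and 2).

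**– A controllability index for nonlinear systems.** The logarithm of the sample complexity equals $\kappa=\lceil n/(k+1)\rceil$ up to polylogarithmic factors. For $k\le\sqrt n/\log^3n$ it equals $\kappa$ up to constant factors.

**– Hardness is typical when few states are nonlinear.** The lower bound is exponential in $\kappa$. It holds with high probability over the perturbation, around every nominal matrix.

**– One noise source can suffice.** If a fixed fraction of the states is nonlinear, least squares has polynomial sample complexity. This holds for every admissible $\phi$, however close to linear, with a degree that depends on $\phi$ and the other fixed parameters.

**– A nonlinear Gramian bound.** The upper bounds follow from a lower bound on the least eigenvalue of the stationary second moment of $\Phi(x_t)$. It is the counterpart of the controllability Gramian bound in [1].

***Notation:*** $\|\cdot\|$ is the Euclidean or spectral norm, $e_j$ is the $j$-th canonical vector, and $\succeq$ is the positive semidefinite order. We write $\Phi_j$ for the scalar function that $\Phi$ applies to coordinate $j$. We call $z_t=\Phi(x_t)$ the regressor.

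## 2 Learnability of Perturbed Systems

Let $x_0=0$, let the $w_t$ be i.i.d. standard Gaussian, and let $0\le k\le n$.

**Assumption 1 (Nonlinearity).** The function $\phi$ is continuous and not affine, and $\phi(0)=0$. Outside a finite set it is continuously differentiable, with $\alpha\le\phi'\le1$ for some $\alpha>0$.

Examples are the leaky rectifier $\max\{s,\alpha s\}$ with $\alpha<1$, and $(1-\eta)s+\eta\tanh s$ with $0<\eta<1$.

**Assumption 2 (Perturbed contraction).** For fixed $\sigma>0$, $\rho<1$ and $M\ge1$,

$$
A=A_0+\frac{\sigma}{\sqrt n}Z,\qquad \|A_0\|+3\sigma\le\rho,
$$

where $A_0$ is deterministic and $Z$ has i.i.d. standard Gaussian entries, independent of the noise. The vector $b$ is deterministic, with $\sqrt n/M\le\|b\|\le M\sqrt n$ and $1/M\le|b_j|\le M$ for $j\le k$.

The perturbation is drawn once, and its spectral norm is about $2\sigma$. The nominal pair $(A_0,b)$ need not be controllable. A representative choice is $b=(1,\dots,1)^\top$, for which all states receive the same noise.

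Throughout, $c$ and $C$ denote positive constants that depend only on $\phi,\sigma,\rho,M$ and may change from line to line. All statements are for $n$ larger than such a constant.

An identification algorithm observes $x_0,\dots,x_N$ and returns an estimate $\hat A_N$. It may choose each $u_t$ using $x_0,\dots,x_t$ and independent randomness, subject to $\mathbb E[u_t^2\mid A]\le M$. It may know everything about the model except $Z$.

**Definition 1 (Sample complexity).** $N^\star$ is the least $N$ for which some algorithm achieves $\|\hat A_N-A\|\le\sigma/2$ with probability at least $1/2$ over the perturbation and the data.

This accuracy asks the algorithm to improve on the nominal model by only a constant factor. Our upper bounds hold for every accuracy and confidence.

**Question 1.** How does $N^\star$ depend on the number $k$ of nonlinear states?

The answer is expressed through

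$$
\kappa=\Big\lceil\frac n{k+1}\Big\rceil,\qquad
\Psi=\begin{cases}\log n,& k\ge n/M,\\ \kappa+\min\{\kappa,k+1\}\log^6n,& k<n/M.\end{cases}
$$

**Theorem 1 (Sample complexity).** Under Assumptions 1 and 2,

$$
c\,(\kappa+\log n)\le\log N^\star\le C\,\Psi .
$$

In particular:

1. For every $k$, we have $c\kappa\le\log N^\star\le C\kappa\log^6n$.
2. For $k\le\sqrt n/\log^3n$, we have $N^\star=\exp(\Theta(n/(k+1)))$.
3. For $k\ge n/M$, we have $N^\star=n^{\Theta(1)}$.

For example, $k=\lfloor n^a\rfloor$ with $0\le a\le1$ gives $N^\star=\exp(n^{1-a+o(1)})$. Theorem 1 follows directly from Theorems 2 and 3 below.

## 3 Systems with few nonlinear states are hard

Let $V=\operatorname{span}\{b,e_1,\dots,e_k\}$, and let $P$ be the orthogonal projection onto $V$. Since $\Phi(x)-x\in V$ for every $x$, the regressor satisfies

$$
z_t=Az_{t-1}+d_t,\qquad d_t\in V. \tag{2}
$$

It is therefore the state of a linear system with at most $k+1$ input channels. Half of the state space is reached only after about $\kappa/2$ applications of $A$, by which time the signal has decayed.

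**Theorem 2 (Lower bound).** Under Assumptions 1 and 2, every algorithm satisfies

$$
\mathbb P\big(\|\hat A_N-A\|\le\sigma/2\big)\le e^{-cn}+C\sqrt N\,\rho^{\kappa/2}.
$$

If $N\le n/2$, the probability is at most $e^{-cn}$.

The proof combines a Krylov dimension count, as in [5], with the change of measure used in [1, 14]. We apply the change of measure to a Gaussian component of the perturbation itself. This is why the conclusion concerns typical systems.

## 4 Nonlinear states act as actuators

Representation (2) shows that $k$ nonlinear states cannot provide more than $k$ additional channels. The converse is less evident, because all coordinates of $d_t$ are functions of one scalar sequence. We prove it for the least squares estimator

$$
\hat A_N\in\arg\min_F\sum_{t=0}^{N-1}\|x_{t+1}-F\Phi(x_t)\|^2, \tag{3}
$$

which uses no knowledge of $A_0$, $b$ or $\sigma$.

**Theorem 3 (Upper bound).** Let Assumptions 1 and 2 hold, and let $u_t=0$. With probability at least $1-1/n$, the matrix $A$ has the following property. For all $\epsilon,\delta\in(0,1)$, the estimator (3) satisfies $\mathbb P(\|\hat A_N-A\|>\epsilon\mid A)\le\delta$ whenever

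$$
N\ge e^{C\Psi}\,\epsilon^{-2}\log(2/\delta).
$$

When $k\ge n/M$, the matrices with this property form a poly-learnable class in the sense of [1, Definition 1].

If $\|A\|\le\rho$ and $u_t=0$, the system has a stationary solution, whose regressor we denote by $\bar z_t$. Define the Gramian

$$
\Gamma=\mathbb E\big[\bar z_t\bar z_t^\top\mid A\big].
$$

For $k=0$ this is the infinite-horizon controllability Gramian of $(A,b)$.

**Theorem 4 (Nonlinear Gramian bound).** Under Assumptions 1 and 2, with probability at least $1-1/n$, we have $\|A\|\le\rho$ and $\Gamma\succeq e^{-C\Psi}I$.

The proof explores a tree of possible noise sequences and reveals $Z$ only on the regressors encountered. Each new direction produces a fresh Gaussian vector at the next step. In a linear system, that vector yields one further direction, whatever the next noise value is. The exploration is then a single chain.

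In a nonlinear system, two noise values can give different slopes of $\Phi$, so one Gaussian vector can yield two directions. Repeated splitting creates $k$ parallel chains, up to a logarithmic factor, within polylogarithmic depth (Appendix C).

For $\kappa\le\log^2n$, we continue these chains until they fill the state space (Appendix D). That argument loses a second factor of $\kappa$ in the exponent. For larger $\kappa$, we use the chains only to show that the innovation of $d_t$ excites all of $V$. Linear system theory then completes the proof (Appendix E).

## 5 Conclusion

For randomly perturbed contractive systems of the form (1), the controllability index continues to govern learnability once the nonlinear states are counted as inputs. The exponential hardness found in [1] is typical when boundedly many states are nonlinear. It disappears when a fixed fraction of them is.

The polylogarithmic gap in Theorem 1 remains open for $\sqrt n/\log^3n<k=o(n)$. We have not determined how the constants depend on $\sigma$ and $\phi$. The proofs also do not cover non-contractive dynamics, saturating nonlinearities, or nonlinear states that the noise does not enter directly.

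## Appendix A. Preliminaries

We take $u_t=0$ everywhere except in Appendix B. We use repeatedly that the unit sphere of $\mathbb R^d$ has an $\eta$-net of at most $(3/\eta)^d$ points for $\eta\le1$.

**Contraction.** The event $\|Z\|\le3\sqrt n$ has probability at least $1-e^{-n/2}$ and implies $\|A\|\le\rho$. Since $\Phi$ is $1$-Lipschitz, any two trajectories then satisfy

$$
\|z_t-\tilde z_t\|\le\|x_t-\tilde x_t\|\le\rho^t\|x_0-\tilde x_0\|+\|b\|\sum_{s<t}\rho^{t-1-s}|w_s-\tilde w_s|. \tag{A.1}
$$

Put $\Lambda=\|b\|/(1-\rho)$, so that $c\sqrt n\le\Lambda\le C\sqrt n$. By (A.1), starting the system in the remote past gives a stationary solution $\bar x_t$. For fixed $A$,

$$
\mathbb E\|x_t\|^2\le\Lambda^2,\qquad \mathbb E\|\bar x_t\|^2\le\Lambda^2,\qquad \mathbb E\|z_t-\bar z_t\|^2\le\rho^{2t}\Lambda^2. \tag{A.2}
$$

**Revealing the perturbation.** We use Gaussian conditioning, as in [15]. Suppose $Z$ has been evaluated on a sequence of vectors, each determined by the previous evaluations, and let $S$ be their span. By rotation invariance and induction, the restriction of $Z$ to $S^\perp$ is conditionally standard Gaussian.

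We call a quantity *known* if it is determined by the evaluations made so far. For a known vector $f$,

$$
Af=(\text{known vector})+\sigma\nu g,\qquad \nu=\operatorname{dist}(f,S)/\sqrt n, \tag{A.3}
$$

where $g\sim\mathcal N(0,I_n)$ is independent of the past. To *query* $f$ is to reveal $Af$.

**Lemma A.1 (Small balls).** Let $g\sim\mathcal N(0,I_d)$ and $h(g)=(h_j(g_j))_{j\le d}$. Suppose $|h_j(s)-h_j(\tilde s)|\ge\gamma|s-\tilde s|$ on an interval $J_j$, where $0<\gamma\le1$. If the subspace $S\subset\mathbb R^d$ has codimension at least $q\ge1$, then for every $\eta>0$,

$$
\mathbb P\big(g_j\in J_j\text{ for all }j,\ \operatorname{dist}(h(g),S)\le\eta\sqrt q\big)\le(C\eta/\gamma)^q.
$$

*Proof.* Theorem 1.1 of [16] states the following. If a random vector has independent coordinates with densities at most $\beta$, its orthogonal projection onto any $q$-dimensional subspace has density at most $(C\beta)^q$.

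The law of $h_j(g_j)$, restricted to the event $g_j\in J_j$, has density at most $1/\gamma$. Adding the missing mass uniformly on $[0,1]$ gives a probability density that dominates it and is at most $2/\gamma$. Apply the theorem to the product of these densities and a $q$-dimensional subspace of $S^\perp$. A ball of radius $\eta\sqrt q$ in that subspace has volume at most $(C\eta)^q$. ∎

**Lemma A.2 (Volume).** Let $F$ have $K\le n$ columns, with $\|F\|\le\beta$ and $\beta\ge1$. Suppose each column is at distance at least $\nu>0$ from the span of the preceding ones. Then, for any integer $d\ge1$, at most $d$ singular values of $F$ are smaller than $(\nu/\beta)^{K/d}$.

*Proof.* The product of the singular values equals the product of the distances, which is at least $\nu^K$. If the claim failed, the product would be smaller than $(\nu/\beta)^K\beta^K$. ∎

## Appendix B. Proof of Theorem 2

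Let $\ell=\lfloor n/(2k+2)\rfloor\ge(\kappa-3)/2$. Reveal $Z$ successively on $V,AV,\dots,A^{\ell-1}V$, and let $S$ be the sum of these spaces. Then $\dim S\le n/2$. Put

$$
h=b/\|b\|,\qquad \xi=\frac{\sigma}{\sqrt n}P_{S^\perp}Z^\top h,\qquad \tilde A=A-h\xi^\top,
$$

where $P_{S^\perp}$ projects onto $S^\perp$. Condition on the revealed values and on $(I-hh^\top)Z$. This determines $\tilde A$, while $\xi$ is centered Gaussian on $S^\perp$ with covariance $(\sigma^2/n)I$.

Suppose first that the algorithm is run on data from $\tilde A$. Its output is then conditionally independent of $\xi$. The event $\|\hat A_N-A\|\le\sigma/2$ requires $\xi$ to lie within $\sigma/2$ of $P_{S^\perp}(\hat A_N-\tilde A)^\top h$. A ball has the largest Gaussian measure when it is centered at the origin. With $d=\dim S^\perp\ge n/2$, the probability of success is therefore at most

$$
\mathbb P(\chi^2_d\le n/4)\le e^{-cn}. \tag{B.1}
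$$

Now fix $Z$ with $\|Z\|\le3\sqrt n$, so that $\|A\|\le\rho$ and $\|\xi\|\le1$. Under $A$, contraction gives $\mathbb E\|z_t\|^2\le(M+1)\Lambda^2$. Hence $\mathbb E\|d_t\|^2\le C\|b\|^2$. Since $\xi\perp A^iV$ for $i<\ell$, equation (2) gives

$$
\xi^\top z_t=\sum_{\ell\le i<t}\xi^\top A^id_{t-i},\qquad \mathbb E(\xi^\top z_t)^2\le C\rho^{2\ell}\|b\|^2.
$$

Given the past and $u_t$, the next states under $A$ and $\tilde A$ are Gaussian on the same line. Their means differ by $b\,\xi^\top z_t/\|b\|$. The chain rule for relative entropy yields

$$
\mathrm{KL}(\mathbb P_A,\mathbb P_{\tilde A})=\sum_{t<N}\frac{\mathbb E_A(\xi^\top z_t)^2}{2\|b\|^2}\le CN\rho^{\kappa}.
$$

By Pinsker's inequality, replacing data from $A$ by data from $\tilde A$ changes the probability of success by at most $C\sqrt N\rho^{\kappa/2}$. Averaging over $Z$ and using (B.1) proves the first claim.

If $N\le n/2$, condition on the noise and on the randomness of the algorithm. The data are generated by $N$ queries, so $Z$ remains standard Gaussian on a subspace of dimension at least $n/2$. The argument for (B.1) applies to that subspace. ∎

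## Appendix C. Trees of trajectories

We consider rooted trees with a real label on each edge and a state at each node. If a node has state $x$, its regressor is $f=\Phi(x)$. Its child along an edge labelled $w$ has state $Af+bw$.

Call a point *regular* if $\phi$ is continuously differentiable near it. Since $\phi$ is not affine, there are regular points $a$ and $a+\Delta$ with different slopes. After moving $a$ slightly, all points $a_i=a+i\Delta$, $i\in\mathbb Z$, are regular, and the first two slopes still differ. The two-sided sequence $s_i=\phi'(a_i)$ is bounded, positive and nonconstant. Consequently,

$$
(s_i)_{i\in\mathbb Z}\text{ is neither a geometric nor an arithmetic progression.} \tag{C.1}
$$

The next lemma finds two noise values that give non-proportional slopes.

**Lemma C.1 (Splitting).** Let $k\ge\log^3n$. There are constants $p,\gamma,\zeta\in(0,1)$, numbers $w^0,w^1,w^2\in[-C,C]$, index sets $I_1,I_2$ of size $k$, and convex sets $Q_1,Q_2\subset\mathbb R^2$, none depending on $Z$, with the following properties.

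1. For each unit vector $(c_1,c_2)$ there is $l\in\{1,2\}$ such that, for all $j\in I_l$, the function $(s,\tilde s)\mapsto c_1\Phi_j'(s)+c_2\Phi_j'(\tilde s)$ is continuous and has modulus at least $\gamma$ on $Q_l$.
2. Let $y^*=A\Phi(bw^0)$. With probability at least $1-e^{-ck}$, the following holds. Whenever $x$ and $\tilde x$ are within $\zeta\sqrt k$ of $y^*+bw^1$ and $y^*+bw^2$ respectively, each $I_l$ contains at least $pk$ indices $j$ with $(x_j,\tilde x_j)\in Q_l$.

*Proof.* By the pigeonhole principle, for any fixed tolerance there is $\beta$, with $1/M\le|\beta|\le M$, such that at least $ck$ indices $j\le k$ have $b_j$ within that tolerance of $\beta$. Call these indices *selected*. In each case below, we first choose the squares small enough for property 1, and then choose the tolerance.

*Case $k\le n/2$.* Take $w^0=0$, $w^1=a_0/\beta$ and $w^2=a_1/\beta$. Let $I_1=\{1,\dots,k\}$, and let $Q_1$ be a small square centered at $(a_0,a_1)$. Let $I_2$ consist of $k$ linear coordinates, and let $Q_2=\mathbb R^2$. The slope vectors $(s_0,s_1)$ and $(1,1)$ are linearly independent, which gives property 1. Here $y^*=0$. For a small tolerance, $(b_jw^1,b_jw^2)$ lies in the concentric half-size copy of $Q_1$ for every selected $j$.

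*Case $k>n/2$.* By (C.1), some $(s_i,s_{i+1})$ is linearly independent of $(s_0,s_1)$. Let $Q_1,Q_2$ be small squares centered at $(a_0,a_1)$ and $(a_i,a_{i+1})$, and let $I_1=I_2=\{1,\dots,k\}$. This gives property 1. Take $w^0=1$, $w^1=0$ and $w^2=\Delta/\beta$.

The coordinates of $y^*$ are independent Gaussians with standard deviation $\sigma\|\Phi(b)\|/\sqrt n\in[c,C]$. Their mean vector has norm at most $M\sqrt n$, so at least half of the selected indices have mean in $[-C,C]$. For each such $j$ and each $l$, the point $(y_j^*,y_j^*+b_jw^2)$ lies in the half-size copy of $Q_l$ with probability at least $c$. By Chernoff's bound, with probability at least $1-e^{-ck}$, this happens for at least $ck$ indices for each $l$.

In both cases, for a suitable constant $p$, each half-size square contains at least $2pk$ of the nominal points. Perturbations of norm $\zeta\sqrt k$ move at most $C\zeta^2k$ of them out of the full square. Choosing $\zeta$ small proves property 2. ∎

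Let $\mathcal E$ be the event that $\|Z\|\le3\sqrt n$ and, if $k\ge\log^3n$, that property 2 holds. Then $\mathbb P(\mathcal E^c)\le n^{-4}$.

Each edge below has a *nominal* label from $\{0,1,w^0,w^1,w^2\}$. Its actual label is *admissible* if it is within $\omega\le1/2$ of the nominal one. By (A.1), there is a constant $R\ge2M$ such that, on $\mathcal E$, admissible edges preserve the bound $\|x\|\le R\sqrt n$.

For $k\ge\log^3n$, define a *round* as follows. It is a chain of $J$ edges with nominal label $0$, then one edge with nominal label $w^0$, and then a split into two edges with nominal labels $w^1,w^2$. Choose $J=\lceil C\log2\kappa\rceil$ and $\omega=c/\sqrt\kappa$ so that

$$
\rho^{J+2}R\sqrt n+\omega\Lambda\le\zeta\sqrt k .
$$

On $\mathcal E$, comparison with the nominal round started at zero shows that property 2 applies to the two final states, provided the round starts from a state of norm at most $R\sqrt n$.

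Let $\mathcal T_1$ be a single node. Obtain $\mathcal T_{2i}$ by attaching a round to every terminal node of $\mathcal T_i$. With $D=J+3$, the tree $\mathcal T_i$ has $i$ terminal nodes, at most $Di$ nodes, and depth at most $D\log_2i$. Fix the power of two $m$ with

$$
\frac{pk}{8D}<m\le\frac{pk}{4D}.
$$

For $k<\log^3n$, put $m=1$.

**Lemma C.2 (Growth).** Take $\mathcal T_{m'}$ with $m'\le m$, possibly with chains of nominal label $0$ attached to its terminal nodes. Fix admissible labels, and list the regressors $f_1,\dots,f_K$ in breadth-first order. Suppose that:

- $Z$ has been revealed on a subspace $S_0$ with $\dim S_0\le m/8$;
- the root state is known and has norm at most $R\sqrt n$ on $\mathcal E$;
- $q=n-\dim S_0-K\ge\log^3n$.

Define

$$
\nu_i=\operatorname{dist}\big(f_i,\ S_0+\operatorname{span}(f_1,\dots,f_{i-1})\big)/\sqrt n .
$$

Outside an event of probability $n^{-4}$, the following statements hold on $\mathcal E$ for all $i$.

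1. If node $i$ has exactly one child $j$, then $\nu_j\ge c\sqrt{q/n}\,\nu_i$.
2. If node $i$ has two children and $\nu_i\ge e^{-k}$, then each child $j$ satisfies $\nu_j\ge c\sqrt{k/n}\,\nu_i$.

*Proof.* Query $f_1,f_2,\dots$ in order. Just before $f_i$ is queried, all regressors that precede its children in the list are known. Let $S$ be their span together with $S_0$. Put $s=\sigma\nu_i$, which we may assume is positive. By (A.3), the state of each child is a known vector plus $sg$, with the same fresh $g$ for both children.

Suppose there is one child, with state $\mu+sg$. The functions $h_j(t)=\Phi_j(\mu_j+st)/s$ have slope at least $\alpha$ everywhere, and $S$ has codimension at least $q$. Lemma A.1, with a small constant $\eta$, gives statement 1 except with probability $e^{-q}$.

Suppose there are two children, with states $\mu+sg$ and $\tilde\mu+sg$ and regressors $f,\tilde f$. Then $\dim S\le m/8+Dm\le pk/2$. Fix a unit vector $(c_1,c_2)$, take $l$ from Lemma C.1, and define for $j\in I_l$

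$$
h_j(t)=\frac{c_1\Phi_j(\mu_j+st)+c_2\Phi_j(\tilde\mu_j+st)}{s},\qquad
J_j=\{t:(\mu_j+st,\tilde\mu_j+st)\in Q_l\}.
$$

Each $J_j$ is a known interval, on which $h_j$ is monotone with $|h_j'|\ge\gamma$. On $\mathcal E$, some set $I\subset I_l$ of size $\lceil pk\rceil$ has $g_j\in J_j$ for all $j\in I$. The coordinate projection of $S$ onto $\mathbb R^I$ has codimension at least $q'=\lceil pk/2\rceil$. Apply Lemma A.1 to each of the at most $2^k$ choices of $I$. This gives

$$
\operatorname{dist}(c_1f+c_2\tilde f,S)>\eta s\sqrt{q'}
$$

on $\mathcal E$, except with probability $2^k(C\eta)^{q'}$.

Take a net of the unit circle with mesh $\eta s\sqrt{q'}/(4R\sqrt n)$. It has at most $e^{2k}$ points, because $\nu_i\ge e^{-k}$ and $k\ge\log^3n$. For a small constant $\eta$, the total failure probability is at most $e^{-k}$.

Since $\|f\|,\|\tilde f\|\le R\sqrt n$, the distance is then at least $\eta s\sqrt{q'}/2$ for all unit vectors $(c_1,c_2)$. This bounds both $\operatorname{dist}(f,S)$ and $\operatorname{dist}(\tilde f,S+\operatorname{span}f)$ from below, proving statement 2. A union bound over the nodes completes the proof. ∎

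## Appendix D. Proof of Theorem 4 for $\kappa\le\log^2n$

Put

$$
B=(\kappa+\log n)\log^2(2\kappa),\qquad B_1=\kappa\log(2\kappa)\,B .
$$

We prove that $\Gamma\succeq e^{-CB_1}I$ with the stated probability. This suffices, since $\min\{\kappa,k+1\}=\kappa$ and $B_1\le\kappa\log^3n$ in this range, and $B_1\le C\log n$ if $k\ge n/M$. We will also use $n/m\le C\kappa\log2\kappa\le\log^3n$.

**The tree.** To represent the stationary distribution, the nodes must lie far from the initial state. Let $T=\lceil\log^6n\rceil$, and let $m_0$ be the power of two in $[8T,16T)$. Starting from state $0$, construct four parts.

1. A *stem* is a chain of $T$ edges with labels in $[-T,T]$, followed by $L$ edges with labels in $[-\omega_0,\omega_0]$. We choose $L$ and $\omega_0$ in Step 1.
2. An edge with nominal label $1$ leads to the root of a *small tree* $\mathcal T_{m_0}$.
3. Each terminal node of the small tree is the root of a *large tree*. This is $\mathcal T_m$, with its $m$ branches extended in breadth-first order by edges of nominal label $0$ until it has $K=n-m/4$ nodes. Its terminal nodes are its last $m$ nodes.
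4. Each terminal node of each large tree has one further child, called a *leaf*, along an edge of nominal label $0$.

There are at most $n^2$ nodes, and the depth below the stem is at most $C(\kappa+\log n)\log2\kappa$. In Steps 1–3, all labels are fixed, those below the stem are admissible, and we work on $\mathcal E$.

**Step 1: a new direction survives the stem.** Let $K_0\le Dm_0$ be the size of the small tree. Let $F_0$ have its regressors, divided by $\sqrt n$, as columns. Define $F_{\rm ref}$ in the same way, but with the final state of the stem replaced by $0$.

Apply Lemma C.2 to this reference tree, with $S_0=\{0\}$. Its root has $\nu_1\ge c$, each edge multiplies the lower bound by at least $c/\kappa$, and its depth is at most $C(\log\log n)^2$. By Lemma A.2, all but $m_0/4$ singular values of $F_{\rm ref}$ are at least $2\tau_0$, where

$$
\tau_0=\exp\big(-C(\log\log n)^4\big).
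$$

Choose $L$ and $\log(1/\omega_0)$ of order $(\log\log n)^4$ so that

$$
\rho^L\Lambda T+\Lambda\omega_0\le\tau_0\sqrt{n/K_0}.
$$

The left side bounds the norm of the final state of the stem. Thus (A.1) gives $\|F_0-F_{\rm ref}\|\le\tau_0$. Hence $F_0$ has at least $K_0-m_0/4$ singular values of size at least $\tau_0$.

The reference tree was used only to establish this event, and we do not condition on it. Begin a new exploration of $Z$. Query the stem and all nonterminal nodes of the actual small tree. The span $S_0$ of their regressors satisfies

$$
\dim S_0\le T+L+K_0-m_0<K_0-m_0/4 .
$$

By the Eckart–Young theorem, $F_0$ differs from its projection onto $S_0$ by at least $\tau_0$ in spectral norm. Only the $m_0$ terminal columns contribute to this difference. Some terminal regressor $f_1$ therefore satisfies

$$
\operatorname{dist}(f_1,S_0)/\sqrt n\ge\tau_0/\sqrt{m_0}\ge1/n .
$$

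All terminal regressors are known, so we can select the one farthest from $S_0$ without further queries. We continue in the large tree rooted there.

**Step 2: all but $m/2$ directions are excited.** We have $\dim S_0\le m/8$, so Lemma C.2 applies with $q\ge m/8$. Every edge multiplies the lower bound on $\nu_i$ by at least $c/\kappa$. Thus

$$
\nu_i\ge e^{-CB},\qquad 1\le i\le K. \tag{D.1}
$$

The condition $\nu_i\ge e^{-k}$ holds throughout this induction.

Let $F=[f_1,\dots,f_K]/\sqrt n$, so that $\|F\|\le R\sqrt n$. By Lemma A.2, all but $m/4$ of its singular values are at least $\tau_1=e^{-CB_1}$. Let $U$ be the span of the eigenvectors of $FF^\top$ with eigenvalues below $\tau_1^2$. Then $\dim U\le m/2$.

**Step 3: the leaves excite the remaining directions.** After the first $K-m$ nodes have been queried, $F$, $U$ and all the $\nu_i$ are known. Query the last $m$ nodes in order. Each query produces a leaf whose state is a known vector plus $\sigma\nu_i g$, with a fresh $g$. Let $G$ have the $m$ leaf regressors, divided by $\sqrt n$, as columns.

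Fix a unit vector $v\in U$ and a coordinate $j$ with $|v_j|\ge n^{-1/2}$. Condition on the past and on all coordinates of the current $g$ except $g_j$. The current entry of $G^\top v$ is monotone in $g_j$, with slope of modulus at least $\alpha\sigma\nu_i/n$. By (D.1), for a constant $C_1$ and every $\tau_2>0$,

$$
\mathbb P\big(\|G^\top v\|\le2\tau_2\big)\le\big(e^{C_1B}\tau_2\big)^m .
$$

On $\mathcal E$ we have $\|G\|\le R\sqrt n$. Take a net of the unit sphere of $U$ with mesh $\tau_2/(R\sqrt n)$. The union bound over this net is at most

$$
\big(3R\sqrt n\,e^{2C_1B}\tau_2\big)^{m/2}\le e^{-m}
$$

if $\tau_2=e^{-C_2B}$ with $C_2$ large. Outside this event, $\|G^\top v\|\ge\tau_2\|v\|$ for every $v\in U$.

Now write an arbitrary unit vector as $v=v_U+v_\perp$, with $v_U\in U$ and $v_\perp\perp U$. If $\|v_\perp\|\le\tau_2/(4R\sqrt n)$, then $\|G^\top v\|\ge\tau_2/4$. Otherwise, $\|F^\top v\|\ge\tau_1\tau_2/(4R\sqrt n)$.

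We have proved that, for each fixed labelling, with probability at least $1-n^{-3}$ over $Z$,

$$
\sum_{\text{nodes below the stem}}ff^\top\succeq e^{-CB_1}I. \tag{D.2}
$$

**Step 4: from the tree to the Gramian.** Draw the labels independently of each other and of $Z$. The first $T$ labels are standard Gaussian conditioned on $[-T,T]$. Every other label is uniform on its permitted interval.

By Fubini's theorem and Markov's inequality, outside a set of $Z$ of probability $2n^{-3}$, inequality (D.2) holds with probability at least $1/2$ over the labels. Fix such a $Z$ in $\mathcal E$.

Along the path to any node, the joint density of the labels relative to independent standard Gaussians is at most

$$
2\,(C/\omega_0)^L\,(C/\omega)^{C(\kappa+\log n)\log2\kappa}\le e^{CB}.
$$

A node at depth $t$ therefore satisfies $\mathbb E_{\rm labels}(v^\top f)^2\le e^{CB}\,\mathbb E(v^\top z_t)^2$. Average (D.2) over the labels. Since there are at most $n^2$ nodes, for each unit vector $v$ there is $t\ge T$ with $\mathbb E(v^\top z_t)^2\ge e^{-CB_1}$. By (A.2),

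$$
(v^\top\Gamma v)^{1/2}\ge e^{-CB_1/2}-\rho^T\Lambda .
$$

Since $B_1\le\log^5n$ and $T\ge\log^6n$, the second term is at most half of the first. ∎

## Appendix E. Proof of Theorem 4 for $\kappa>\log^2n$

In this range, $k\le2n/\log^2n$. The restriction of $b$ to the linear coordinates thus has norm at least $c\sqrt n$, and $r=\dim V=k+1$.

**Lemma E.1 (The innovation excites all of $V$).** With probability at least $1-n^{-2}$, we have $\|A\|\le\rho$ and, for every $v\in\mathbb R^n$,

$$
\mathbb E\operatorname{Var}\big(v^\top\bar z_t\mid\bar z_{t-1}\big)\ge\theta\|Pv\|^2,\qquad \theta=\exp(-C\log^6n).
$$

*Proof.* For $k=0$, the left side is $(v^\top b)^2$ and the claim is immediate. Let $k\ge1$. By (C.1), there is an integer $i_0$ such that

$$
\chi(s)=\phi(s+a_{i_0-1})-2\phi(s+a_{i_0})+\phi(s+a_{i_0+1})
$$

is monotone, with $|\chi'|\ge c$, on an interval $[-\zeta_1,\zeta_1]$ of constant length. For $j\le k$, define

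$$
H_j(y)=\Phi\Big(y+b\frac{a_{i_0-1}}{b_j}\Big)-2\Phi\Big(y+b\frac{a_{i_0}}{b_j}\Big)+\Phi\Big(y+b\frac{a_{i_0+1}}{b_j}\Big).
$$

The linear coordinates cancel, so we regard $H_j(y)$ as a vector in $\mathbb R^k$. Its $l$-th coordinate depends only on $y_l$, and its $j$-th coordinate is $\chi(y_j)$. The map $H_j$ is $4$-Lipschitz, and $\|H_j(y)\|\le C\sqrt k$.

*Finding test states.* Take $\mathcal T_m$ with root state $b$ and with all labels equal to their nominal values. Extend each branch by $\lceil C\log n\rceil+\lceil2k/m\rceil$ edges labelled $0$. The tree has at most $Ck\log n\le n/2$ nodes and depth at most $C\log^3n$.

Apply Lemma C.2 with $S_0=\{0\}$. Edges without a split lose a constant factor. Each path has at most $\log_2n$ splits, each of which multiplies the lower bound by at least $c/\sqrt n$. If there are splits, then $k\ge\log^3n$, and $\nu_i\ge\exp(-C\log^2n)\ge e^{-k}$ inside $\mathcal T_m$. Thus every node satisfies

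$$
\sigma\nu_i\ge s_*:=\exp(-C\log^3n).
$$

Let $y^1,\dots,y^{2k}$ be the vectors $Af$ for the last $2k$ nodes. If the constant in the length of the chains is large enough, (A.1) gives $\|y^i\|\le\zeta_1$ on $\mathcal E$.

Fix a unit vector $\xi\in\mathbb R^k$ and an index $j$ with $|\xi_j|\ge k^{-1/2}$. Each $y^i$ is a known vector plus a fresh Gaussian vector with coordinate standard deviation at least $s_*$. Condition on the past and on its other coordinates. The event that $|y_j^i|\le\zeta_1$ and $|\xi^\top H_j(y^i)|\le2\tau$ then has probability at most $C\sqrt k\,\tau/s_*$.

Multiply these bounds over $i$, and take a union bound over a net of the sphere with mesh $\tau/(C\sqrt k)$. The result is at most $(Ck^{3/2}\tau/s_*^2)^k$, which is at most $n^{-4}$ for $\tau=s_*^2n^{-6}$. Hence, with probability at least $1-n^{-2}$, the event $\mathcal E$ holds and

$$
\max_{i,j}|\xi^\top H_j(y^i)|\ge\tau\|\xi\|\qquad\text{for all }\xi\in\mathbb R^k. \tag{E.1}
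$$

Fix such a matrix $A$.

*The stationary process approaches each test state.* Each $y^i$ is produced from state $0$ by a sequence of at most $C\log^3n$ bounded labels. Prefix this sequence by $\lceil C\log^3n\rceil$ zeros. Suppose the stationary state at the start of the sequence has norm at most $2\Lambda$, which has probability at least $3/4$. Suppose also that each subsequent noise value is within $\tau/(32\Lambda)$ of its label. These events are independent, and (A.1) gives

$$
\mathbb P\big(\|A\bar z_{t-1}-y^i\|\le\tau/16\big)\ge\tfrac34(c\tau/\Lambda)^{C\log^3n}\ge\exp(-C\log^6n). \tag{E.2}
$$

*Bounding the variance.* Normalize $\|Pv\|=1$. Put $\xi=(v_1,\dots,v_k)^\top$, $y=A\bar z_{t-1}$ and $\psi(w)=v^\top\Phi(y+bw)$. The increments of $\Phi(y+bw)$ in $w$ belong to $V$, so $\psi$ is $\|b\|$-Lipschitz.

If $\|\xi\|\le1/2$, the part of $Pv$ on the linear coordinates has norm at least $1/2$ and is parallel to the corresponding part of $b$. Therefore, for every $y$,

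$$
|\psi(1)-\psi(0)|\ge c\sqrt n-M\sqrt k\ge1.
$$

If $\|\xi\|>1/2$, choose $i,j$ by (E.1). On the event in (E.2), the second difference $\xi^\top H_j(y)$ of $\psi$ has modulus at least $\tau/4$.

In either case, $\psi$ differs from its Gaussian mean by at least $\tau/16$ at some point of $[-C,C]$. The Lipschitz bound then gives $\operatorname{Var}\psi(w)\ge c\tau^3/\sqrt n$ for $w\sim\mathcal N(0,1)$. Multiplying by the probability in (E.2) proves the lemma. ∎

The next lemma concerns only the linear system $(A,V)$. Its proof uses the staircase decomposition, as in [1, Theorem 5].

**Lemma E.2 (Perturbed controllability).** With probability at least $1-n^{-2}$, every $v\in\mathbb R^n$ satisfies

$$
\|v\|\le e^{C\kappa}\max_{0\le i<\kappa}\|P(A^\top)^iv\|.
$$

*Proof.* Put $V_1=V$ and $S_j=V_1\oplus\dots\oplus V_j$. Let $P_j$ project onto $S_j$, and put $V_{j+1}=(I-P_j)AV_j$. Reveal $Z$ on $V_1,V_2,\dots$ in order.

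The block $(I-P_j)A:V_j\to S_j^\perp$ is a known matrix plus independent Gaussian entries of variance $\sigma^2/n$. It has full rank almost surely. Hence $S_\kappa=\mathbb R^n$, and for $j<\kappa$ the block has size $n_j\times r$, where $n_j=n-jr$. Let $\mu_j$ be its least singular value. We work on the event $\|A\|\le\rho$.

Suppose $n_j\ge r\log n$. The image of a fixed unit vector has norm at most $2\eta\sigma\sqrt{n_j/n}$ with probability at most $(C\eta)^{n_j}$. For constant $\eta$, a net of mesh $\eta\sigma/\sqrt n$ has at most $n^r\le e^{n_j}$ points. For small $\eta$, it follows that $\mu_j\ge c\sqrt{n_j/n}$ except with probability $n^{-4}$. These blocks have $j\le\kappa-2$ and $n/n_j\le\kappa/(\kappa-1-j)$.

There are at most $1+\log n$ other blocks. In each, take a maximal square submatrix. Its least singular value is at least $n^{-1/2}$ times the least distance from one row to the span of the others. Each such distance is below $n^{-9/2}$ with probability at most $n^{-4}/\sigma$. There are at most $n$ rows in total. Thus all these blocks have $\mu_j\ge n^{-5}$, except with probability $Cn^{-3}$.

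Using $\kappa^\kappa/\kappa!\le e^\kappa$ and $\kappa>\log^2n$, we obtain $\prod_{j<\kappa}(3/\mu_j)\le e^{C\kappa}$.

Every unit vector in $V_{j+1}$ has the form $Ay-P_jAy$, with $y\in V_j$ and $\|y\|\le1/\mu_j$. Therefore

$$
\|P_{j+1}v\|\le\frac3{\mu_j}\max\big\{\|P_jv\|,\ \|P_jA^\top v\|\big\}.
$$

Iterating this inequality proves the claim. ∎

Fix $A$ satisfying both lemmas, and write $\|v\|_\Gamma=(v^\top\Gamma v)^{1/2}$. We derive two lower bounds.

**First bound.** Lemma E.1 gives $\|Pv\|\le\theta^{-1/2}\|v\|_\Gamma$ for all $v$. In stationarity, $\mathbb E\|d_t\|^2\le4\Lambda^2$. Hence (2) implies

$$
\|A^\top v\|_\Gamma\le\|v\|_\Gamma+2\Lambda\|Pv\|\le(1+2\Lambda\theta^{-1/2})\|v\|_\Gamma .
$$

It follows that $\|P(A^\top)^iv\|\le\theta^{-1/2}(1+2\Lambda\theta^{-1/2})^i\|v\|_\Gamma$. By Lemma E.2,

$$
\Gamma\succeq\exp(-C\kappa\log^6n)\,I. \tag{E.3}
$$

**Second bound.** Identify $V$ with $\mathbb R^r$. By (A.1), the autocovariances of the stationary process $d_t$ have norm at most $C\Lambda^2\rho^{|t|}$. Its centered version therefore has a continuous spectral density $W(\varsigma)\preceq C\Lambda^2I$ on the unit circle. All integrals below use normalized arc length on this circle.

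Let $\Sigma$ be the error covariance of the best linear prediction of the centered process from its past. Linear prediction cannot improve on conditional expectation given all earlier noise values. Lemma E.1 therefore gives $\Sigma\succeq\theta I$.

The Wiener–Masani formula [17] states that $\int\log\det W=\log\det\Sigma$ for a stationary process with spectral density $W$ and nonsingular one-step prediction error covariance $\Sigma$. Together with the upper bound on $W$, it gives

$$
\int\log\lambda_{\min}(W)\ge-Cr\log^6n .
$$

For a unit vector $v$, let $h_i=P(A^\top)^iv$ and $h(\varsigma)=\sum_{i\ge0}h_i\varsigma^i$. Then $v^\top\bar z_t=\sum_ih_i^\top d_{t-i}$. The spectral formula for the variance and Jensen's inequality yield

$$
\|v\|_\Gamma^2\ge\int\lambda_{\min}(W)\|h\|^2\ge\exp\Big(-Cr\log^6n+2\int\log\|h\|\Big).
$$

The function $\log((1-\rho)\|h\|)$ is subharmonic near the closed unit disc and nonpositive on it. For $|\varsigma|\le1/2$, the Poisson kernel is at least $1/3$. Consequently,

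$$
\|h(\varsigma)\|\le C\big(e^{Cr\log^6n}\|v\|_\Gamma\big)^{1/3},\qquad|\varsigma|\le1/2 .
$$

By Cauchy's estimate, $\|h_i\|$ is at most $2^i$ times the right side. Lemma E.2 now gives

$$
\Gamma\succeq\exp\big(-C\kappa-C(k+1)\log^6n\big)I. \tag{E.4}
$$

The better of (E.3) and (E.4) is the bound in Theorem 4. ∎

## Appendix F. Proof of Theorem 3

Fix $A$ as in Theorem 4, so that $\|A\|\le\rho$ and $\Gamma\succeq\lambda I$ with $\lambda=e^{-C\Psi}$. Since $\Psi\ge\log n$, it suffices to treat

$$
N\ge\frac{C\Lambda^2}{\lambda\epsilon^2}\Big(n\log\frac{C\Lambda^2}{\lambda}+\log\frac2\delta\Big). \tag{F.1}
$$

Let $X$ be the matrix with rows $z_0^\top,\dots,z_{N-1}^\top$. By (A.1) and Young's convolution inequality, $X$ is a $\Lambda$-Lipschitz function of the noise sequence, in Frobenius norm. By (A.2) and Gaussian concentration, $\|X\|_F\le2\Lambda\sqrt N$ except with probability $e^{-N/2}$.

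For a unit vector $v$, the Gaussian Poincaré inequality gives $\operatorname{Var}\|Xv\|\le\Lambda^2$. Comparing with the stationary process through (A.2), we obtain

$$
\mathbb E\|Xv\|\ge\sqrt{N\lambda}-\frac{\Lambda}{1-\rho}-\Lambda\ge\frac34\sqrt{N\lambda}.
$$

Thus $\|Xv\|\ge\sqrt{N\lambda}/2$ except with probability $\exp(-N\lambda/(32\Lambda^2))$. Take a union bound over a net of mesh $\sqrt\lambda/(8\Lambda)$. By (F.1), with probability at least $1-\delta/2$,

$$
\beta I\preceq X^\top X\preceq4N\Lambda^2I,\qquad\beta=N\lambda/16. \tag{F.2}
$$

Let $s=\sum_{t<N}w_tz_t$. The self-normalized inequality [18, Theorem 1] applies because $w_t$ is standard Gaussian and independent of the past, which determines $z_t$. It states that, with probability at least $1-\delta/2$,

$$
s^\top(\beta I+X^\top X)^{-1}s\le\log\det(I+X^\top X/\beta)+2\log(2/\delta).
$$

On (F.2), we have $\hat A_N-A=b\,s^\top(X^\top X)^{-1}$ and $(X^\top X)^{-1}\preceq2(\beta I+X^\top X)^{-1}$. Therefore

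$$
\|\hat A_N-A\|^2\le\frac{32\|b\|^2}{N\lambda}\Big(n\log\Big(1+\frac{64\Lambda^2}{\lambda}\Big)+2\log\frac2\delta\Big)\le\epsilon^2,
$$

where the last inequality follows from (F.1). ∎
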